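# The Least Dwell Time of Sampled-Data Switched Linear Systems without a Strict Common Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least dwell time under which a switched linear system can be stabilized through a zero-order hold with sampling period $T_s$. Wakaiki and Yamamoto showed that a dwell time proportional to $T_s$ suffices if the modes share a strictly decreasing quadratic Lyapunov function. We determine how much of this survives under two weaker hypotheses on the unsampled closed loop.

Suppose first that its modes are Hurwitz and share a nonincreasing positive-definite quadratic function. In dimension $n\ge4$, a dwell time of order $T_s^{4/(2n-3)}$ then suffices for a controller with memory and exact samples, and for some plants no controller achieves a smaller order.

Suppose instead that the loop has a nonincreasing norm and is exponentially stable under every positive dwell time. The least dwell time still tends to zero with $T_s$. However, we construct single-input plants of dimension 17 for which it does so more slowly than any prescribed function. Both lower bounds hold for all causal controllers with a zero-order hold, with or without quantization.

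## 1 Introduction

This paper concerns a switched linear plant whose input is updated every $T_s$ time units and held constant in between. The plant may switch at any moment, subject to a dwell time. We ask: *If continuous state feedback stabilizes the plant under every positive dwell time, how long a dwell time does sampled-data feedback need? Is a fixed number of sampling periods always enough?*

Wakaiki and Yamamoto [1, 2] showed that a fixed number is enough when the modes share a strictly decreasing quadratic Lyapunov function. Their controller consists of static gains and a memoryless quantizer. It tolerates a dwell time of about $(1+D_P/C_P)T_s$, where $C_P>0$ is the decay rate of the Lyapunov function and $D_P$ bounds its growth rate while the wrong gain is in use. Liberzon [3] gave sufficient conditions for a controller whose output varies between samples. In the negative direction, Berger and Jungers [4] showed that no finite data rate may suffice if there is no dwell time at all.

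Many systems are stable under every positive dwell time although they have only a nonincreasing energy function; see [5]. Their decay rate can degenerate as the dwell time shrinks [6], and the bound of [1] says nothing when $C_P=0$. We know of no earlier lower bound, valid for all controllers, on the dwell time that sampling then requires.

Let $\tau^*(T_s)$ be the infimum of the dwell times under which some controller with a zero-order hold keeps the state bounded. We prove two results. The hypotheses refer to the closed loop without sampling.

- If the modes are Hurwitz and share a nonincreasing positive-definite quadratic function, then $\tau^*(T_s)=O(T_s)$ for $n=2,3$ and $\tau^*(T_s)=O(T_s^{4/(2n-3)})$ for $n\ge4$. The controller uses memory and exact samples. For every $n\ge4$, the exponent is optimal for this class (Theorems 4.2 and 4.4).
- For every positive function $g$ with $g(T_s)\to0$ as $T_s\to0$, there is a plant with $\tau^*(T_s)\ge g(T_s)$ for all small $T_s$, although its closed loop has a nonincreasing norm and is exponentially stable under every positive dwell time. The plant has 17 states, one input, and 54 modes (Theorem 5.4).

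The authors of [1] propose multiple Lyapunov functions as a way to reduce conservativeness. The second result limits every such extension. No method of analysis and no redesign of the controller can give a convergence rate for $\tau^*$ that is valid for all loops stable under every positive dwell time, even with a plant-dependent constant.

There are two difficulties. First, a controller with memory can repair the effect of a mode mismatch, so we need an error that no controller can avoid. We use the intersample error of the hold, which a well-timed switch freezes at size $T_s^2$. Second, the loop must dissipate too little to absorb this error, while remaining stable under every dwell time. For the second result, we arrange that switching without dissipation must follow an irrational rotation of the circle.

Several ingredients come from earlier work. The short-time decay of dissipative systems, and the tridiagonal matrices for which it is slowest, are taken from Achleitner, Arnold, and Carlen [7]. Morris [8, 9] used Kronecker sums of marginally stable planar systems to construct counterexamples on extremal norms and periodic stability. We borrow that device, together with the classical worst-trajectory analysis of planar systems; see [10]. Pairs of Liouville numbers with interlaced approximations are a known tool in dynamics; see [11].

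Section 2 defines the least dwell time, and Section 3 gives an instability criterion that applies to every controller. Sections 4 and 5 prove the two results. Section 6 contains explicit examples, and Section 7 lists open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_i$ for the $i$th unit vector, and $\otimes$ for the Kronecker product. The fractional part of $s$ is $\{s\}$. As in [1], $[t]^-$ is the largest multiple of $T_s$ not exceeding $t$. The letter $c$ denotes a positive constant, independent of $T_s$, that may change from line to line.

## 2 Sampled-data Switched Systems and the Least Dwell Time

### 2.1 Switched systems

The plant is
$$\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\mathbb R^n. \tag{1}$$
The switching signal $\sigma$ takes values in a finite set $\mathcal P$, is right-continuous, and switches finitely often on bounded intervals. Following [1], we say that $\sigma$ has *dwell time* $\tau$ if its switching times are at least $\tau$ apart and none lies in $[0,\tau)$.

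Given gains $K_p$, put $F_p=A_p+B_pK_p$. We call
$$\dot x=F_\sigma x \tag{2}$$
the *ideal loop* and denote its transition matrix by $\Phi_\sigma(t,s)$. A *weak Lyapunov norm* is a norm that is nonincreasing along all trajectories of (2). We consider two hypotheses.

**Assumption 2.1.** For every $\tau>0$ there are $M,\lambda>0$ such that $\|\Phi_\sigma(t,s)\|\le Me^{-\lambda(t-s)}$ for all $t\ge s\ge0$ and all $\sigma$ with dwell time $\tau$.

**Assumption 2.2.** Every $F_p$ is Hurwitz, and some positive-definite $P$ satisfies $F_p^\top P+PF_p\le0$ for all $p\in\mathcal P$.

We use the following known result.

**Lemma 2.3** ([7, Theorem 2.7]). *Let $F\in\mathbb R^{k\times k}$ be Hurwitz with $F+F^\top\le0$. There are $c>0$ and an integer $0\le m\le k-1$ such that*
$$\|e^{tF}\|=1-ct^{2m+1}+O(t^{2m+2})\qquad(t\downarrow0).$$

Here $m$ is the hypocoercivity index. It is determined by a Kalman rank condition, which gives $m\le k-1$. In particular, $\|e^{tF}\|<1$ for all $t>0$. Applying this in the coordinates $P^{1/2}x$, we see that Assumption 2.2 implies Assumption 2.1.

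### 2.2 Sampled-data controllers

A *controller* is any rule that, at each time $kT_s$, selects a constant input for $[kT_s,(k+1)T_s)$ from the history of $x$ and $\sigma$ on $[0,kT_s]$. It may depend on the plant, on $T_s$, and on the dwell time. One example is the law of [1],
$$u(t)=K_{\sigma([t]^-)}Q(x([t]^-)), \tag{3}$$
where $Q$ is a memoryless quantizer.

**Definition 2.4.** A dwell time $\tau$ is *feasible* if there are a controller and a neighborhood of the origin such that every trajectory starting there is bounded for every $\sigma$ with dwell time $\tau$. The *least dwell time* $\tau^*(T_s)$ is the infimum of the feasible dwell times.

If $\tau$ is not feasible, then neither is any smaller dwell time, so $\tau^*(T_s)\ge\tau$.

The next two propositions put our lower bounds in context. Their elementary proofs are in Appendix A.

**Proposition 2.5.** *Let Assumption 2.1 hold, and fix $\tau>0$. Suppose that $\|Q(x)-x\|\le\delta\|x\|+\Delta$ for all $x$. If $T_s$ and $\delta$ are sufficiently small, then all trajectories of (1) and (3) with dwell time $\tau$ satisfy $\limsup_{t\to\infty}\|x(t)\|\le c\Delta$. In particular, $\tau^*(T_s)\to0$ as $T_s\to0$.*

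**Proposition 2.6.** *Let Assumption 2.1 hold. Suppose that the hold is removed, so that an arbitrary continuous input on each sampling interval may be computed from the exact past samples of $x$ and $\sigma$. Then exponential convergence can be achieved under dwell time $2T_s$.*

**Remark 2.7.** (a) Feasibility asks only for boundedness and gives the controller more information than (3) has. A lower bound on $\tau^*$ therefore applies to every quantizer and every encoding scheme used with a zero-order hold.

(b) The Lyapunov hypothesis of [1] concerns the sampled and quantized subsystems. It holds for fast sampling and fine quantization if the inequalities in Assumption 2.2 are strict.

(c) The hold is the feature by which [1] distinguishes its setting from that of [3]. Proposition 2.6 shows that the hold is the cause of the lower bounds below.

## 3 Destabilization by Intersample Switching

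### 3.1 A lower bound on the intersample error

Let $n=d+1$ and write $x=(v,y)\in\mathbb R^d\times\mathbb R$. For a Hurwitz matrix $\Gamma\in\mathbb R^{d\times d}$, consider the modes
$$
\begin{aligned}
&\text{idle mode:}&&\dot v=\Gamma v,\quad \dot y=-y,\\
&\text{probing mode } i\ \ (1\le i\le d):&&\dot v=\Gamma v,\quad \dot y=-y+v_i+u.
\end{aligned}\tag{4}
$$
In probing mode $i$ we take the gain given by $u=-v_i$. All modes in (4) then have the closed-loop matrix $\operatorname{diag}(\Gamma,-1)$. A held input cannot reproduce this cancellation.

**Lemma 3.1.** *There are $\tau_0,\kappa\in(0,1]$, depending only on $\Gamma$, with the following property. Let $2T_s\le\tau\le\tau_0$. For every controller, every time $s$, and every history up to $s$, one can fill $[s,s+3\tau)$ with a probing mode followed by the idle mode, each active for at least $\tau$, so that*
$$v(s+3\tau)=e^{3\tau\Gamma}v(s),\qquad |y(s+3\tau)|\ge\kappa T_s^2\|v(s)\|.$$

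*Proof.* Choose $\tau_0\le1$ such that $\|e^{t\Gamma}-I\|\le1/(2\sqrt d)$ for $0\le t\le2\tau_0$. We may assume $v(s)\ne0$. Put
$$m=\frac{\|\Gamma v(s)\|}{2\sqrt d},$$
and choose $i$ with $|(\Gamma v(s))_i|\ge2m$. Since $\dot v(t)=e^{(t-s)\Gamma}\Gamma v(s)$, the derivative $\dot v_i$ has constant sign and satisfies $|\dot v_i|\ge m$ on $[s,s+2\tau]$.

Let $Y(t)=e^{t-s}y(t)$. Keep probing mode $i$ active until the first time $t_1\ge s+\tau$ at which $|Y(t_1)|\ge mT_s^2/16$. We claim that $t_1\le s+2\tau$.

Suppose not. The interval $[s+\tau,s+2\tau]$ contains a whole sampling interval. There $u$ is constant and
$$\dot Y=e^{t-s}(v_i+u).$$
Let $\bar t$ be its midpoint. The function $v_i+u$ is monotone with slope at least $m$ in modulus. On one of the two halves of the sampling interval it therefore has constant sign and modulus at least $m|t-\bar t|$. Across that half, $Y$ changes by at least $mT_s^2/8$. Hence $|Y|\ge mT_s^2/16$ at one of its endpoints, a contradiction.

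Switch to the idle mode at $t_1$. From then on $Y$ is constant, so $|y(s+3\tau)|\ge e^{-3}mT_s^2/16$. The lemma follows with
$$\kappa=\min\Big\{1,\ \frac{e^{-3}}{32\sqrt d\,\|\Gamma^{-1}\|}\Big\}.\qquad\blacksquare$$

### 3.2 An instability criterion

A mode is *input-free* if $B_p=0$, and we give such modes the gain $0$. A *$\tau$-schedule* is a finite list of input-free modes, each with a duration of at least $\tau$.

Let $\Sigma=\operatorname{diag}(I_d,-1)$, and let $S\in\mathbb R^{d\times d}$ be diagonal with diagonal entries $\pm1$. We consider plants with three properties:

- **(P1)** The plant contains the modes (4).
- **(P2)** If $A_p$ is an input-free mode, then so is $\Sigma A_p\Sigma$.
- **(P3)** The set of modes is invariant under the change of coordinates $(v,y)\mapsto(Sv,y)$.

**Lemma 3.2.** *Let (P1)–(P3) hold, and let $2T_s\le\tau\le\tau_0$. Suppose that the transition matrix $\Psi$ of some $\tau$-schedule satisfies*
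$$\begin{bmatrix}(S\psi)^\top&0\end{bmatrix}\Psi\begin{bmatrix}e^{3\tau\Gamma}&0\\0&1\end{bmatrix}=\begin{bmatrix}\mu\psi^\top&\ell\end{bmatrix}\tag{5}$$
*for a unit vector $\psi\in\mathbb R^d$ and real numbers $\mu,\ell$ with*
$$\vartheta:=|\mu|+\kappa T_s^2|\ell|>1. \tag{6}$$
*Then, for every controller and every initial state with $\psi^\top v(0)\ne0$, some signal with dwell time $\tau$ makes the state unbounded. Consequently $\tau^*(T_s)\ge\tau$.*

*Proof.* We build the signal in rounds. A round starting at time $s$ begins with the switching of Lemma 3.1. Write $\hat y=y(s+3\tau)$, so that $|\hat y|\ge\kappa T_s^2|\psi^\top v(s)|$.

Next we run either the given schedule or its mirror image, which exists by (P2) and has transition matrix $\Sigma\Psi\Sigma$. The input has no effect during this part. By (5), at the end $s'$ of the round,
$$(S\psi)^\top v(s')=\mu\,\psi^\top v(s)\pm\ell\hat y,$$
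where the sign is determined by our choice. For one of the two choices,
$$|(S\psi)^\top v(s')|\ge\vartheta\,|\psi^\top v(s)|.$$

By (P3), the next round can be played in the coordinates $(Sv,y)$, and so on alternately. After $k$ rounds, $\|v\|\ge\vartheta^k|\psi^\top v(0)|$. Each mode stays active for at least $\tau$. Finally, every neighborhood of the origin contains a state with $\psi^\top v\ne0$, so $\tau$ is not feasible. $\blacksquare$

## 4 The Least Dwell Time with a Weak Quadratic Lyapunov Function

### 4.1 Upper bound

Let Assumption 2.2 hold. After a change of coordinates we have $P=I$.

Fix a mode and drop its index. Let $\mathcal R$ be the controllable subspace of $(A,B)$, and write $x=(x_1,x_2)\in\mathcal R\oplus\mathcal R^\perp$. Then
$$F=\begin{bmatrix}F_{11}&F_{12}\\0&F_{22}\end{bmatrix},\qquad\text{and}\qquad \dot x_2=F_{22}x_2\ \text{ for every input.}\tag{7}$$
Both diagonal blocks are Hurwitz and satisfy $F_{ii}+F_{ii}^\top\le0$.

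Once $x_1$ has been brought to zero, a held input can keep the overshoot of the norm down to order $T_s^4$.

**Lemma 4.1.** *Suppose that no switch occurs and that*
$$u(t)=K\big(I+\tfrac{T_s}{2}F\big)x([t]^-). \tag{8}$$
*There is $c_1>0$ such that, for all small $T_s$, the closed loop is exponentially stable and*
$$x_1(0)=0\quad\Longrightarrow\quad\|x(t)\|\le(1+c_1T_s^4)\|x(0)\|\quad(t\ge0).$$

*Proof.* Let $x^*(t)=e^{tF}x(0)$ and $w=u-Kx$, so that $\dot x=Fx+Bw$. For the moment, $x(0)$ is arbitrary.

By Gronwall's inequality, $\|x(t)\|\le c\|x(0)\|$ on $[0,2]$. For $0\le s<T_s$ we have $x(kT_s+s)=(I+sF+O(T_s^2))x(kT_s)$, and hence
$$w(kT_s+s)=\Big(\big(\tfrac{T_s}2-s\big)KF+O(T_s^2)\Big)x(kT_s).$$
The first term has integral zero over each whole sampling interval. Thus $\bar w(t)=\int_0^tw(s)\,ds$ satisfies $\|\bar w(t)\|\le cT_s^2\|x(0)\|$ on $[0,2]$. Integration by parts gives
$$x(t)-x^*(t)=B\bar w(t)+\int_0^tFe^{(t-s)F}B\bar w(s)\,ds,$$
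and therefore
$$\|x(t)-x^*(t)\|\le cT_s^2\|x(0)\|\qquad(0\le t\le2). \tag{9}$$

Put $L=-(F+F^\top)\ge0$ and $t_*=\min\{1/2,\ 1/(2\|L\|)\}$. Since $\|e^{t_*F}\|<1$, (9) gives $\varrho<1$ such that $\|x(t)\|\le\varrho\|x(0)\|$ on $[t_*,2]$ for all small $T_s$.

Let $T\in[1/2,1]$ be a multiple of $T_s$. Every $t\ge t_*$ can be written as $kT+t'$ with $t'\in[t_*,2]$, and then $\|x(t)\|\le\varrho^{k+1}\|x(0)\|$. This proves exponential stability, as well as the asserted bound for $t\ge t_*$.

Now let $x_1(0)=0$ and $t\le t_*$. Put
$$\eta(t)=\|x(0)\|^2-\|x_2(t)\|^2.$$
For $\hat x=(0,x_2)$, the first block of $L\hat x$ is $-F_{12}x_2$. Hence
$$\|F_{12}x_2\|^2\le\|L\hat x\|^2\le\|L\|\,\hat x^\top L\hat x=\|L\|\,\dot\eta.$$
Since $x_2^*=x_2$ and $\|e^{sF_{11}}\|\le1$, the Cauchy–Schwarz inequality yields
$$\|x_1^*(t)\|^2\le t\int_0^t\|F_{12}x_2\|^2ds\le t\|L\|\eta(t)\le\tfrac12\eta(t).$$
It follows that
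$$\|x(t)\|^2\le2\|x_1^*(t)\|^2+2\|x(t)-x^*(t)\|^2+\|x_2(t)\|^2\le\|x(0)\|^2+2\|x(t)-x^*(t)\|^2.$$
Together with (9), this completes the proof. $\blacksquare$

**Theorem 4.2.** *Let Assumption 2.2 hold, let $n\ge2$, and put $\beta=\min\{1,\ 4/(2n-3)\}$. There is $\bar c>0$ such that, for all small $T_s$, some controller using only the exact samples of $x$ and $\sigma$ makes every trajectory with dwell time $\bar c\,T_s^\beta$ converge exponentially to the origin. In particular,*
$$\tau^*(T_s)\le\bar c\,T_s^{\beta}.$$

*Proof.* Let $T_s\le1$, and let $\tau=\bar c\,T_s^\beta$ with $\bar c\ge n+2$. Put $N=\lfloor\tau/T_s\rfloor-1\ge n$.

Let $[t_0,t_3)$ be a maximal interval on which a mode $p$ is active, possibly with $t_3=\infty$. The controller learns the mode at the first sampling time $t_1\in[t_0,t_0+T_s)$. Put $t_2=t_1+NT_s$. Then
$$t_0+\tau/2\le t_2<t_0+\tau\le t_3.$$

For small $T_s$, the zero-order-hold discretization of a controllable pair is controllable [12, Section 3.2]. On $[t_1,t_2)$, the controller can therefore apply $N$ input values, linear in $x(t_1)$, that give $x_1(t_2)=0$ in the decomposition (7) for mode $p$. From $t_2$ on, it uses (8) until it observes the next switch.

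Suppose that $B_p\ne0$. Then $x_2$ has dimension at most $n-1$. By (7), no input affects $x_2$, including the input left over from the preceding mode. Lemma 2.3 gives
$$\|x(t_2)\|=\|x_2(t_2)\|\le(1-c\tau^{2n-3})\|x(t_0)\|$$
for small $\tau$, with $c$ depending only on the plant and the gains. By Lemma 4.1,
$$\|x(t)\|\le(1+c_1T_s^4)(1-c\tau^{2n-3})\|x(t_0)\|\qquad(t_2\le t\le t_3).$$
Since $\beta(2n-3)\le4$, this factor is less than $1$ if $\bar c$ is large enough. If $B_p=0$, the same inequality holds with the factor $\|e^{\tau F_p/2}\|<1$.

On $[t_2,t_3]$ the state also decays exponentially, by Lemma 4.1. Combining the two bounds, we obtain $\lambda=\lambda(T_s)>0$, common to all modes, such that
$$\|x(t)\|\le e^{-\lambda(t-t_0)}\|x(t_0)\|\qquad(t_2\le t\le t_3).$$
By induction over the switches, $\|x(t)\|\le e^{-\lambda t}\|x(0)\|$ on all intervals of the form $[t_2,t_3]$.

On $[t_0,t_2]$, the state is bounded by $\|x([t_0]^-)\|+\|x(t_0)\|$ times a constant depending on $T_s$. Unless $t_0=0$, both $[t_0]^-$ and $t_0$ lie in the preceding interval of the form $[t_2,t_3]$. Hence the whole trajectory converges exponentially. $\blacksquare$

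### 4.2 Lower bound

Let $n=d+1\ge4$. For $\varepsilon\in\{0,\pm1\}$, define the tridiagonal $n\times n$ matrix
$$H_\varepsilon=-e_1e_1^\top+\sum_{i=1}^{d-1}\big(e_ie_{i+1}^\top-e_{i+1}e_i^\top\big)+\varepsilon\big(e_de_n^\top-e_ne_d^\top\big).$$
Define $\Gamma$ by $H_0^\top=\operatorname{diag}(\Gamma,0)$, and let $S=\operatorname{diag}(-1,\dots,-1,1)\in\mathbb R^{d\times d}$.

Our plant consists of the modes (4), the input-free modes $H_1^\top$ and $H_{-1}^\top$, and the images of all these modes and their gains under $(v,y)\mapsto(Sv,y)$. It has $2n+4$ modes. Since $\Sigma H_1\Sigma=H_{-1}$, it satisfies (P1)–(P3).

Each of $\Gamma$ and $H_{\pm1}$ has symmetric part $-e_1e_1^\top$. An eigenvector for an eigenvalue on the imaginary axis would have first entry zero, and the tridiagonal structure would then force all its entries to vanish. These matrices are therefore Hurwitz, and Assumption 2.2 holds with $P=I$.

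**Lemma 4.3.** *There is $c_2>0$ such that, for all small $\tau$ and every $\ell\in[0,\tau]$, equation (5) holds for some $\tau$-schedule, some unit vector $\psi$, and some real $\mu$ with*
$$|\mu|\ge1-\ell^2-c_2\tau^{2n-3}.$$

*Proof.* For $\omega\in[-1,1]$, run $H_1^\top$ for time $(2+\omega)\tau$ and then $H_{-1}^\top$ for time $(2-\omega)\tau$. This is a $\tau$-schedule. After transposition, (5) reads
$$X\begin{bmatrix}S\psi\\0\end{bmatrix}=\begin{bmatrix}\mu\psi\\\ell\end{bmatrix},\qquad X=e^{3\tau H_0}e^{(2+\omega)\tau H_1}e^{(2-\omega)\tau H_{-1}}. \tag{10}$$

Let $D=\operatorname{diag}(\tau^{d-1},\tau^{d-2},\dots,\tau,1,\tau)$. As $\tau\to0$,
$$\tau D^{-1}H_\varepsilon D\ \to\ \sum_{i=1}^{d-1}e_ie_{i+1}^\top-\varepsilon e_ne_d^\top. \tag{11}$$
The limit is the matrix of the system $\dot z_i=z_{i+1}$ $(i<d)$, $\dot z_d=0$, $\dot z_n=-\varepsilon z_d$. Hence, uniformly in $\omega$,
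$$D^{-1}XD\begin{bmatrix}S&0\\0&1\end{bmatrix}\ \to\ \begin{bmatrix}e^{7Z}S&0\\-2\omega e_d^\top&1\end{bmatrix}, \tag{12}$$
where $Z$ is the $d\times d$ upper shift matrix.

The matrix $e^{7Z}S$ is upper triangular with diagonal $(-1,\dots,-1,1)$. Its eigenvalue $1$ is simple and has an eigenvector with last entry $1$. For small $\tau$, the upper left block on the left side of (12) therefore has a real eigenvalue $\mu$ near $1$, with a real eigenvector $\hat\psi$ normalized by $\hat\psi_d=1$. Both are continuous in $\omega$, and $\hat\psi$ is bounded uniformly in $\omega$ and $\tau$.

Define $(\psi,0)$ by scaling $D(\hat\psi,0)$ to unit length. The scaling factor tends to $1$ as $\tau\to0$. By (12), equation (10) holds with
$$\ell=\tau\big(-2\omega+o(1)\big),$$
uniformly in $\omega$. By the intermediate value theorem, every $\ell\in[0,\tau]$ occurs for some $\omega$.

It remains to estimate $\mu$. Let $z(t)$, $0\le t\le7\tau$, be the solution of $\dot z=H_\varepsilon z$ that realizes (10), with $\varepsilon=-1,1,0$ in turn. The vector $D^{-1}z(0)$ is uniformly bounded. By (11), so is $D^{-1}z(t)$, and in particular $|z_1(t)|\le c\tau^{d-1}$. Since $\frac{d}{dt}\|z\|^2=-2z_1^2$, we obtain
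$$1\ge\mu^2+\ell^2\ge1-c_2\tau^{2d-1}.$$
Finally, $|\mu|\ge\mu^2$ and $2d-1=2n-3$. $\blacksquare$

**Theorem 4.4.** *For every $n\ge4$, the single-input plant above satisfies Assumption 2.2, and there is $\underline c>0$ such that*
$$\tau^*(T_s)\ge\underline c\,T_s^{4/(2n-3)}$$
*for all small $T_s$. Thus the exponent in Theorem 4.2 is optimal for every $n\ge4$.*

*Proof.* Define $\tau$ and $\ell$ by
$$c_2\tau^{2n-3}=\frac{\kappa^2T_s^4}{8},\qquad \ell=\frac{\kappa T_s^2}{2}.$$
Since $2n-3>4$, we have $2T_s\le\tau\le\tau_0$ and $\ell\le\tau$ for small $T_s$. Lemma 4.3 gives (5) with
$$|\mu|+\kappa T_s^2\ell\ \ge\ 1+\kappa^2T_s^4\Big(-\frac14-\frac18+\frac12\Big)>1.$$
Lemma 3.2 now gives $\tau^*(T_s)\ge\tau$. $\blacksquare$

## 5 The Least Dwell Time with a Weak Lyapunov Norm

By Lemma 2.3, a quadratic function must decrease by a power of the time spent in a Hurwitz mode. A general norm may stay constant for a while. We use this freedom to build a loop whose dissipation under dwell time $\tau$ is positive but extremely small.

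### 5.1 A planar clock

Let
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R(\theta)=e^{\theta J},\qquad E=\begin{bmatrix}0&0\\0&-1\end{bmatrix}.$$
The next lemma is a four-mode version of a standard marginally stable planar system; compare [8, 10].

**Lemma 5.1.** *There are Hurwitz matrices $G_1,\dots,G_4\in\mathbb R^{2\times2}$ and a continuous function $W$ on $\mathbb R^2$, positive away from the origin and positively homogeneous of degree one, with the following properties.*

1. *$W$ is nonincreasing along all solutions of $\dot z=G_\sigma z$.*
2. *If $W(z(t))$ is constant and positive on a time interval, then $\sigma$ runs cyclically through $1,2,3,4$ there. Each value lasts exactly one time unit, except that the first and the last may be shorter.*
3. *The matrix $e^{G_4}e^{G_3}e^{G_2}e^{G_1}$ has the eigenvalue $-1$.*

*Proof.* For $\gamma\in[0,1]$, let $G=J+\frac12\operatorname{diag}(1,-1)-\gamma I$. Its eigenvalues have real part $-\gamma$. In polar coordinates $(\rho,\phi)$, the system $\dot z=Gz$ satisfies
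$$\dot\phi=1-\tfrac12\sin2\phi\ge\tfrac12,\qquad \frac{d\log\rho}{d\phi}=f(\phi):=\frac{\cos2\phi-2\gamma}{2-\sin2\phi}.$$
For real $\xi$, the inequality $f(\phi)>\xi$ is equivalent to
$$\cos(2\phi-\arctan\xi)>\frac{2(\xi+\gamma)}{\sqrt{1+\xi^2}}.$$
The right side tends to $\pm2$ as $\xi\to\pm\infty$, so it equals $\cos(\pi/4)$ for some $\xi$. For this $\xi$, the set where $f>\xi$ is, modulo $\pi$, an open arc $I_1$ of length $\pi/4$.

For $j=1,\dots,4$, put $\theta_j=(j-1)\pi/4$ and
$$G_j=R(\theta_j)GR(-\theta_j),\qquad f_j(\phi)=f(\phi-\theta_j),\qquad I_j=I_1+\theta_j.$$
Apart from their endpoints, these arcs partition $\mathbb R/\pi\mathbb Z$. On $I_j$, the maximum $\bar f=\max_if_i$ is attained only by $f_j$.

If $\gamma=0$, then $\int_0^\pi f=0$, and hence $\int_0^\pi\bar f>0$. If $\gamma=1$, then $\bar f<0$. By continuity, we can fix $\gamma\in(0,1)$ with $\int_0^\pi\bar f=0$. Then
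$$W(z)=\rho\exp\Big(-\int_0^\phi\bar f\Big)$$
is well defined and even. In mode $j$,
$$\frac{d}{dt}\log W=(f_j-\bar f)\,\dot\phi\le0.$$
Thus $W$ is nonincreasing, and it stays constant precisely when mode $j$ is used while $\phi\in I_j$.

By symmetry, the time that mode $j$ needs to cross $I_j$ does not depend on $j$. Multiplying all $G_j$ by this time gives property 2. Four such crossings, starting at the initial point of $I_1$, increase $\phi$ by $\pi$ and preserve $W$. They therefore send $z$ to $-z$, which is property 3. $\blacksquare$

### 5.2 Stability under every dwell time

We add two planar vectors $a$ and $b$ to the clock:
$$\dot z=G_pz,\qquad\dot a=U_pa,\qquad\dot b=V_pb. \tag{13}$$
There are six modes, depending on a real parameter $\alpha$.

| $p$ | $1$ | $2$ | $2'$ | $3$ | $4$ | $4'$ |
|---|---|---|---|---|---|---|
| $G_p$ | $G_1$ | $G_2$ | $G_2$ | $G_3$ | $G_4$ | $G_4$ |
| $U_p$ | $E$ | $0$ | $\pi J$ | $\pi\alpha J$ | $0$ | $\pi J$ |
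| $V_p$ | $0$ | $0$ | $\pi J$ | $E$ | $0$ | $\pi J$ |

The product $z\otimes a\otimes b$ solves the linear system in $\mathbb R^8$ with matrices
$$\Gamma_p(\alpha)=G_p\otimes I\otimes I+I\otimes U_p\otimes I+I\otimes I\otimes V_p.$$
Its transition matrix is the Kronecker product of the three transition matrices of (13). The eigenvalues of $\Gamma_p(\alpha)$ are sums of eigenvalues of $G_p$, $U_p$, and $V_p$, so $\Gamma_p(\alpha)$ is Hurwitz.

**Lemma 5.2.** *The transition matrices of $\dot v=\Gamma_\sigma(\alpha)v$ are uniformly bounded under arbitrary switching. If $\alpha$ is irrational, then this system satisfies Assumption 2.1.*

*Proof.* Each factor of $\Omega=W(z)\|a\|\|b\|$ is nonincreasing along (13), and $\Omega$ is comparable to $\|z\otimes a\otimes b\|$. Since $\mathbb R^8$ has a basis of such products, the first assertion follows.

Let $\alpha$ be irrational. It suffices to treat $\tau\in(0,1)$. Choose $N$ such that the points $k\alpha$, $0\le k<N$, meet every open arc of length $\tau$ in $\mathbb R/\mathbb Z$. Put $T=4N+5$. Let $\mathcal S$ be the set of signals on $[0,T)$ whose switching times are at least $\tau$ apart, with no condition on the first one. We claim that
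$$\Omega(T)<\Omega(0)\quad\text{for all }\sigma\in\mathcal S\text{ and all nonzero }z(0),a(0),b(0). \tag{14}$$

If not, all three factors are constant on $[0,T]$. By Lemma 5.1, the interval $(0,T)$ contains $N$ consecutive clock cycles, numbered $k=0,\dots,N-1$. Each cycle consists of the phases $1,2,3,4$, of unit length. Let $s_k$ and $s_k'$ be the total times spent in modes $2'$ and $4'$ during cycle $k$.

Since $\|a\|$ is constant, $a$ lies on the horizontal axis throughout every phase 1. Likewise, $b$ lies on that axis throughout every phase 3. Between two consecutive phases 1, the vector $a$ turns by $\pi(s_k+\alpha+s_k')$. Between two consecutive phases 3, the vector $b$ turns by $\pi(s_k'+s_{k+1})$. Therefore
$$s_k+\alpha+s_k'\in\mathbb Z,\qquad s_k'+s_{k+1}\in\mathbb Z\qquad(0\le k\le N-2).$$
It follows that $s_k\equiv s_0+k\alpha\pmod 1$. Since $s_k\in[0,1]$, the choice of $N$ gives $s_k\in(0,\tau)$ for some $k$. Mode $2'$ is then entered and left within less than $\tau$, contrary to $\sigma\in\mathcal S$. This proves (14).

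Every sequence in $\mathcal S$ has a subsequence along which the list of modes is fixed and the switching times converge. The limit signal is in $\mathcal S$, and the transition matrices converge. By this compactness and by homogeneity, (14) improves to $\Omega(T)\le\varrho\,\Omega(0)$ with a uniform $\varrho<1$.

Along any signal with dwell time $\tau$, the function $\Omega$ thus shrinks by the factor $\varrho$ on every time interval of length $T$. This gives Assumption 2.1. $\blacksquare$

We now define the plant. For $\alpha_1,\alpha_2\in\mathbb R$, let $d=16$ and
$$\Gamma_p=\operatorname{diag}\big(\Gamma_p(\alpha_1),\Gamma_p(\alpha_2)\big),\qquad\Gamma=\Gamma_1.$$
Note that $\Gamma$ does not depend on $\alpha_1$ or $\alpha_2$. The plant $\Pi(\alpha_1,\alpha_2)$ has the state $(v,y)\in\mathbb R^{17}$ and the following 54 modes:

- six *base modes* $\dot v=\Gamma_pv$, $\dot y=-y$, of which $p=1$ is the idle mode in (4);
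- the 16 probing modes in (4);
- 32 *injection modes* $\dot v=\Gamma v\pm e_jy$, $\dot y=-y$, where $1\le j\le16$.

Properties (P1)–(P3) hold with $S=I$.

In the ideal loop, $\dot y=-y$ in every mode. The component $v$ obeys two copies of the system in Lemma 5.2, with a forcing term of norm at most $|y|$. These copies switch only when the plant does. By variation of constants, Assumption 2.1 holds whenever $\alpha_1$ and $\alpha_2$ are irrational.

In the same way, the ideal loop is uniformly bounded under arbitrary switching. Hence $x\mapsto\sup_{\sigma,\,t\ge0}\|\Phi_\sigma(t,0)x\|$ is a weak Lyapunov norm.

### 5.3 Reduction to a Diophantine condition

A good rational approximation of either parameter gives a periodic signal with very little dissipation.

**Lemma 5.3.** *There are constants $q_0\ge5$ and $c_3>0$, independent of $\alpha_1$ and $\alpha_2$, with the following property. Suppose that an integer $q\ge q_0$ satisfies*
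$$2T_s\le\frac1q,\qquad \operatorname{dist}(q\alpha_i,\mathbb Z)\le c_3T_s\quad\text{for }i=1\text{ or }i=2. \tag{15}$$
*Then the plant $\Pi(\alpha_1,\alpha_2)$ has $\tau^*(T_s)\ge1/q$.*

*Proof.* Choose $q_0\ge\max\{5,1/\tau_0\}$ such that $\|e^{-t\Gamma}-I\|\le1/8$ for $0\le t\le4/q_0$. Put $\tau=1/q$. By (15), we can write
$$\alpha_i=r+\epsilon,\qquad qr\in\mathbb Z,\qquad|\epsilon|\le c_3T_s/q.$$

We first define a signal of base modes on $[0,4q)$. It consists of $q$ clock cycles, $k=0,\dots,q-1$, with phases of unit length. In cycle $k$, mode $2'$ occupies an initial part of phase 2 of length $s_k=\{kr\}$. Mode $4'$ occupies an initial part of phase 4 of length $s_k'=\{-(k+1)r\}$. All switching times are multiples of $\tau$. Let $\Phi(t,s)$ be the resulting transition matrix of $v$.

Consider the three Kronecker factors of the $i$th diagonal block of $\Phi(4q,0)$.

- The factor for $z$ has the eigenvalue $(-1)^q$, by Lemma 5.1.
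- The factor for $b$ is $\pm e^{qE}$, because $s_0=s'_{q-1}=0$ and $s_k'+s_{k+1}\in\mathbb Z$. It has an eigenvalue $\pm1$.
- The factor for $a$ is $\pm\big(R(\pi\epsilon)e^E\big)^q$, because $s_k+\alpha_i+s_k'\equiv\epsilon\pmod1$.

The matrix $R(\pi\epsilon)e^E$ has trace $(1+e^{-1})\cos\pi\epsilon$ and determinant $e^{-1}$. For small $\epsilon$, its larger eigenvalue is real and equals $1-O(\epsilon^2)$. If $c_3$ is small, $\Phi(4q,0)$ therefore has a real eigenvalue $\mu$ with
$$|\mu|\ge1-cq\epsilon^2\ge1-c\,c_3^2\,T_s^2/q, \tag{16}$$
where $c$ is an absolute constant. Let $\psi$ be a real unit vector with $\psi^\top\Phi(4q,0)=\mu\psi^\top$. Since $d=16$, we can choose $j$ with $|\psi_j|\ge1/4$.

Now delete the initial part $[0,3\tau)$ of the signal. On $[3\tau,4\tau)$, replace base mode 1 by the injection mode $\dot v=\Gamma v+e_jy$. Since $q\ge5$, the result is a $\tau$-schedule. For $0\le t\le1$ we have $\psi^\top\Phi(4q,t)=\mu\psi^\top e^{-t\Gamma}$. Hence (5) holds with $S=I$ and
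$$\ell=\mu\int_{3\tau}^{4\tau}e^{-(t-3\tau)}\,\psi^\top e^{-t\Gamma}e_j\,dt.$$
The factor $\psi^\top e^{-t\Gamma}e_j$ has constant sign and modulus at least $1/8$. Thus $|\ell|\ge|\mu|/(24q)$.

Put $\theta=\kappa T_s^2/(24q)\in(0,1)$, and choose $c_3$ so small that also $c\,c_3^2\le\kappa/48$. Then (16) gives
$$|\mu|+\kappa T_s^2|\ell|\ge(1-\theta/2)(1+\theta)>1.$$
Lemma 3.2 completes the proof. $\blacksquare$

It remains to choose the two parameters so that they satisfy (15) on alternating ranges of $T_s$.

**Theorem 5.4.** *Let $g:(0,\infty)\to(0,\infty)$ satisfy $g(T_s)\to0$ as $T_s\to0$. There is a single-input plant with 17 states and 54 modes whose ideal loop satisfies Assumption 2.1 and has a weak Lyapunov norm, but for which*
$$\tau^*(T_s)\ge g(T_s)\qquad\text{for all sufficiently small }T_s.$$

*Proof.* We choose powers of two $q_j$ and positive numbers $h_j$ in the order $q_1,h_1,q_2,h_2,\dots$. We require $q_1\ge q_0$ and, for every $j\ge1$,
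$$h_{j+1}<h_j\le\frac1{2q_j},\qquad g\le\frac1{q_j}\ \text{ on }(0,h_j],$$
$$q_{j+1}\ge q_j^2,\qquad q_{j+2}\ge\frac{2q_j}{c_3h_{j+1}}.$$
At each step it suffices to take the new $h_j$ small enough or the new $q_j$ large enough. Put
$$\alpha_1=\sum_{j\text{ odd}}\frac1{q_j},\qquad\alpha_2=\sum_{j\text{ even}}\frac1{q_j}. \tag{17}$$
Their binary expansions contain infinitely many ones and arbitrarily long runs of zeros, so both numbers are irrational. By Section 5.2, the ideal loop of $\Pi(\alpha_1,\alpha_2)$ has the stated properties.

Let $T_s\le h_1$. Since $h_j\to0$, there is $j$ with $h_{j+1}<T_s\le h_j$. Choose $i\in\{1,2\}$ with $i\equiv j\pmod2$. Every $q_k$ with $k\le j$ divides $q_j$, and hence
$$\operatorname{dist}(q_j\alpha_i,\mathbb Z)\le\frac{2q_j}{q_{j+2}}\le c_3h_{j+1}\le c_3T_s.$$
Also $2T_s\le1/q_j$. Lemma 5.3 gives $\tau^*(T_s)\ge1/q_j\ge g(T_s)$. $\blacksquare$

**Remark 5.5.** (a) Applying the theorem to $\sqrt g$ gives a plant with $\tau^*(T_s)/g(T_s)\to\infty$. Hence the convergence $\tau^*(T_s)\to0$ in Proposition 2.5 cannot be given any rate under Assumption 2.1, even with a plant-dependent constant.

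(b) The modes in both constructions are stabilizable, as [1] requires, but not controllable. Some lack of controllability is necessary. If all modes were controllable, then for small $T_s$ a controller with exact samples could reach the origin in $n$ sampling periods.

## 6 Examples

For $n=4$, the plant of Section 4.2 has 12 modes, generated by
$$\Gamma=\begin{bmatrix}-1&-1&0\\1&0&-1\\0&1&0\end{bmatrix},\qquad H_{\pm1}^\top=\begin{bmatrix}-1&-1&0&0\\1&0&-1&0\\0&1&0&\mp1\\0&0&\pm1&0\end{bmatrix},\qquad S=\operatorname{diag}(-1,-1,1).$$
By Theorems 4.2 and 4.4, $\tau^*(T_s)$ has exact order $T_s^{4/5}$. The number of samples needed between switches thus grows like $T_s^{-1/5}$. Under Assumption 2.2, no such growth occurs in dimensions two and three.

For an explicit instance of Section 5, let $q_1=2$ and $q_{j+1}=2^{q_j}$ in (17). This gives the irrational numbers
$$\alpha_1=\frac12+\frac1{16}+\frac1{2^{65536}}+\cdots,\qquad\alpha_2=\frac14+\frac1{65536}+\cdots.$$
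Suppose that $2^{-q_{j+1}/2}<T_s\le2^{-q_j/2}$. For large $j$, condition (15) holds with $q=q_j$, because $2q_j2^{-q_{j+1}}\le c_32^{-q_{j+1}/2}$. Since $q_j\le2\log_2(1/T_s)$, Lemma 5.3 yields
$$\tau^*(T_s)\ge\frac1{2\log_2(1/T_s)}$$
for all small $T_s$. With a zero-order hold, this plant therefore needs a sampling rate exponential in the inverse dwell time. Without the hold, two exact samples per dwell time suffice, by Proposition 2.6.

## 7 Concluding Remarks

The proportionality between dwell time and sampling period in [1] depends on the strict decrease of the common Lyapunov function. With Hurwitz modes and a nonincreasing quadratic function, the worst-case order becomes $T_s^{4/(2n-3)}$ for $n\ge4$. With a nonincreasing norm and stability under every positive dwell time, the least dwell time tends to zero, but arbitrarily slowly.

Some questions remain open. The controller in Theorem 4.2 uses memory and exact samples, and we have not determined how fine a quantizer it needs. We also do not know the smallest dimension in which Theorem 5.4 holds, or whether a plant with rational entries can satisfy Assumption 2.1 and violate every power law.

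## Appendix A: Two Elementary Stabilization Results

### A.1 Proof of Proposition 2.5

Let $T_s,\delta\le1$. Constants in this proof may depend on $\tau$. Choose $T_0>0$ with $Me^{-\lambda T_0}\le1/4$, and let $T\in[T_0,T_0+1]$ be a multiple of $T_s$.

Fix a sampling time $s$. Gronwall's inequality gives
$$\|x(t)\|+\|\dot x(t)\|\le c(\|x(s)\|+\Delta)\quad\text{almost everywhere on }[s,s+T].$$
Write the closed loop as $\dot x=F_\sigma x+w$, where $w=B_\sigma(u-K_\sigma x)$. When $\sigma(t)=\sigma([t]^-)$, we have
$$\|w(t)\|\le c(T_s+\delta)\|x(s)\|+c\Delta.$$
At all other times, $\|w(t)\|\le c(\|x(s)\|+\Delta)$. Each switch contributes at most $T_s$ to the total mismatch time, which is therefore at most $(1+T/\tau)T_s$ on this interval.

Variation of constants gives
$$\|x(s+T)\|\le\big(\tfrac14+c(T_s+\delta)\big)\|x(s)\|+c\Delta.$$
For small $T_s$ and $\delta$, the coefficient is at most $1/2$. Iterating proves the proposition. $\blacksquare$

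### A.2 Proof of Proposition 2.6

Put $t_k=kT_s$, and call $t_0=0$ *regular*. At a regular time $t_k$ with $\sigma(t_k)=p$, apply
$$u(t)=K_pe^{(t-t_k)F_p}x(t_k)\qquad(t_k\le t<t_{k+1}).$$
As in [3], this input is generated by a copy of the closed loop. If no switch occurs, the state follows the ideal loop, and we call $t_{k+1}$ regular.

Suppose instead that $\sigma(t_{k+1})=p'\ne p$. The controller selects a time $\hat t\in(t_k,t_{k+1}]$ at which a switch would have produced the measured state $x(t_{k+1})$. The true switching time is one such choice.

Let $\hat x$ be the trajectory of the ideal loop that starts from $x(t_k)$ and switches at $\hat t$. The plant trajectory with the applied input and a switch at $\hat t$ agrees with $\hat x$ up to $\hat t$. Afterward, both obey mode $p'$ with different inputs. Hence $x(t_{k+1})-\hat x(t_{k+1})$ lies in the controllable subspace of $(A_{p'},B_{p'})$.

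The dwell time excludes a switch in $(t_{k+1},t_{k+2}]$. On $[t_{k+1},t_{k+2})$, apply $K_{p'}\hat x$ plus the minimum-energy input that steers this difference to zero. Then $x(t_{k+2})=\hat x(t_{k+2})$, and we call $t_{k+2}$ regular.

At all regular times, the state thus agrees with a single trajectory of (2) whose switching signal has dwell time $T_s$. That trajectory converges exponentially, by Assumption 2.1. Regular times are at most $2T_s$ apart, and between them the state grows by at most a factor depending only on $T_s$, the plant, and the gains. $\blacksquare$
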